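# Sharp thresholds for graph recovery by cross-validation in sparse irrepresentable Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the Lasso for prediction gives wrong neighborhoods in a Gaussian graphical model, and this is widely taken to mean that it gives the wrong graph. We determine when it does. Our models have $p\to\infty$ nodes, bounded spectrum, degrees between $1$ and $p^{o(1)}$, and edge strengths at least $p^{-o(1)}$. They satisfy the irrepresentable condition, and the sample size exceeds a suitable power of $p$. Neighborhood selection is tuned by a prediction oracle, or by cross-validation over a fine grid with a fixed number of splits.

We find the number of false edges up to a factor $p^{o(1)}$, both for the OR rule and for the AND rule with matching signs. This gives a sharp threshold in the training fraction. Under the OR rule, the oracle and $K$-fold cross-validation with $K\ge3$ always fail. Under the AND rule with a shared penalty, every bounded-degree graph without isolated nodes carries a model that is recovered for every fixed $K$, and even by the oracle. For unit variances, a common variance inflation factor $v$, and irrepresentability constant at most $1-1/\sqrt2$, the AND rule succeeds if $K<1+v$ and fails if $K>1+v$.

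## 1 Introduction

Neighborhood selection [11] estimates a Gaussian graphical model in two steps. It regresses each variable on the others with the Lasso, and then merges the estimated neighborhoods into one graph. The OR rule keeps an edge that either endpoint selects, while the AND rule requires both. The penalty is often chosen by cross-validation (CV).

Prediction is a poor guide for the first step. Meinshausen and Bühlmann [11] gave an example in which the prediction-optimal penalty selects the wrong neighborhood. Lyu, Tai, Kolar and Aragam [10] extended this to general sparse models and concluded that CV is inconsistent for the graph.

That conclusion needs two further facts. First, CV must behave like the oracle. It is shown in [10] that the two penalties have a vanishing difference, but both penalties vanish, and selection depends on their ratio. Second, errors in the neighborhoods must survive the merge. In this paper we analyze the whole procedure as $p\to\infty$, and find that the second step can reverse the answer:

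> *Whether tuning for prediction recovers the graph under the AND rule depends on whether false neighbors select each other.*

**Contributions.** All results concern sparse, well-conditioned, irrepresentable Gaussian models (assumptions (A1)–(A4) below) and the tuning schemes of Section 4.1.

1. We determine the number of false edges up to a factor $p^{o(1)}$, and hence a critical training fraction for exact recovery. This covers CV and the oracle, shared and nodewise penalties, the OR rule, and the AND rule with matching signs (Theorem 1).
2. We prove that under the OR rule the recovery probability tends to zero, both for the oracle and for every fixed $K\ge3$ (Corollary 2).
3. We show that this conclusion is false for the AND rule with a shared penalty, even for the oracle. Counterexamples exist on every bounded-degree graph without isolated nodes (Corollary 3).
4. For unit variances, we bound the critical number of folds by the variance inflation factors. The bounds match when these factors are equal and the irrepresentability constant is at most $1-1/\sqrt2$ (Corollary 4).

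## 2 Gaussian graphical models and structure learning

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $\Omega=\Sigma^{-1}$. The graph $G$ joins $i\ne j$ when $\Omega_{ij}\neq0$. Write $S_j$ for the neighbors of $j$ and $N_j=[p]\setminus(S_j\cup\{j\})$ for its non-neighbors.

The regression of $X_j$ on the other variables has coefficients $\theta_{ij}=-\Omega_{ij}/\Omega_{jj}$ and residual variance $\sigma_j^2=1/\Omega_{jj}$. Let $q_j$ be the vector of signs of these coefficients on $S_j$, and put
$$a_j=(a_{ij})_{i\in N_j}=\Sigma_{N_jS_j}\Sigma_{S_jS_j}^{-1}q_j,\qquad \Gamma_j=\operatorname{Cov}(X_{N_j}\mid X_{S_j}).$$
The irrepresentable condition keeps $|a_{ij}|$ below one. It is essentially necessary for the Lasso to recover a signed neighborhood with any penalty [16, 18].

The *variance inflation factor* of node $j$ is $\Sigma_{jj}\Omega_{jj}=1/(1-R_j^2)$, where $R_j^2$ is the fraction of its variance explained by its neighbors.

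## 3 Related work

The closest work is [10], which builds on [11]; see also [8] for orthogonal designs. Its bound for a single oracle-tuned neighborhood is unaffected by our results. We revisit the passage to whole graphs in its Section 5.1. For fixed $p$, approximate CV is inconsistent for the graphical Lasso, and a further testing step repairs it [9]. We use no such correction.

Consistency results for CV of refitted linear models let the training fraction tend to zero [3, 14]. For the cross-validated Lasso, risk consistency is proved in [4], which raises support recovery as an open question. Estimation and sparsity bounds appear in [2]; see also the recent preprint [19] on cross-validated penalties. That a threshold tuned on a subsample is too large for the full sample is an old observation [12]. Our concern is the joint behavior of $p$ dependent regressions.

Our proofs borrow the primal-dual witness [16], the comparison with a Lasso having the population Gram matrix [5], and the noise barrier [1]. Computing error exponents from distances to selection regions is familiar from phase diagrams for variable selection [6].

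## 4 Main results

### 4.1 Neighborhood selection

We observe $n$ independent copies of $X$. On a sample of size $m$ with columns $\mathbf X_i$, the Lasso for node $j$ minimizes
$$\frac1{2m}\Big\|\mathbf X_j-\sum_{i\ne j}\theta_i\mathbf X_i\Big\|_2^2+\lambda\|\theta\|_1 .$$
We consider two criteria.

- **CV** uses a fixed number of splits, chosen independently of the data. Each has $\tau n$ training observations, for a fixed $\tau\in(0,1)$. The criterion for node $j$ is its mean squared validation error. For $K$-fold CV, $\tau=1-1/K$.
- **The oracle** uses the expected squared error of the full-sample fit on a new observation. Here we set $\tau=1$.

*Nodewise* tuning minimizes each node's criterion separately. *Shared* tuning minimizes their sum, so that one penalty serves all nodes, as in [10].

The minimum is over a deterministic grid $\Lambda$ of $p^{O(1)}$ penalties, which contains a point $(1+o(1))\lambda$ whenever $\lambda\asymp\sqrt{\log p/n}$. We also allow $\Lambda=(0,\infty)$ for the oracle, and for CV when $n\ge p^2$.

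Let $\widehat\theta_{ij}$ be the full-sample coefficients at the selected penalties $\widehat\lambda_j$. The graph $\widehat G_{\rm OR}$ contains $ij$ if $\widehat\theta_{ij}\ne0$ or $\widehat\theta_{ji}\ne0$. The graph $\widehat G_{\rm AND}$ contains $ij$ if $\widehat\theta_{ij}\widehat\theta_{ji}>0$, as in [7]. The *unsigned* AND rule of [11] asks only that this product be nonzero.

### 4.2 The cost of a false edge

For $i\in N_j$, let
$$I_{ij}=\frac{(1-|a_{ij}|)^2}{2\sigma_j^2(\Gamma_j)_{ii}}.$$
Define levels $u_j$ by
$$\text{nodewise: }\sum_{i\in N_j}e^{-u_jI_{ij}}=1,\qquad\qquad \text{shared: }u_j=u,\quad \sum_j\sum_{i\in N_j}e^{-uI_{ij}}=p .$$
Put $H_{ij}=u_jI_{ij}$ and $\Psi_j=\sum_{i\in N_j}e^{-H_{ij}}$. In both cases $\sum_j\Psi_j=p$. The cost of a non-edge under the OR rule is $J^{\rm OR}_{ij}=\min(H_{ij},H_{ji})$.

For the AND rule, say that a vector $y$ supported on $N_j$ *selects $i$ at $j$ with sign $s$* if
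$$s\big(a_{ij}+y_i/\sqrt{u_j}\big)\ge1,\qquad \big|a_{kj}+y_k/\sqrt{u_j}\big|\le1\quad(k\in N_j\setminus\{i\}).\tag{1}$$
Define
$$J^{\rm AND}_{ij}=\min\ \tfrac12\big\{\Omega_{jj}\,y^\top\Omega y+\Omega_{ii}\,y'^\top\Omega y'-\Omega_{ii}\Omega_{jj}x^2\big\}.\tag{2}$$
Here $y$ selects $i$ at $j$, $y'$ selects $j$ at $i$ with the same sign, and
$$x=(\Omega y)_i/\Omega_{ii}=(\Omega y')_j/\Omega_{jj}.$$
For each sign this is a convex quadratic program. The vectors $y,y'$ represent the noise in the two regressions, and $x$ is the one component they share.

For a rule $\mathsf R\in\{{\rm OR},{\rm AND}\}$, let
$$M_{\mathsf R}(\tau)=\sum_{\text{non-edges }ij}e^{-J^{\mathsf R}_{ij}/\tau},$$
and let $\tau_{\mathsf R}>0$ solve $M_{\mathsf R}(\tau_{\mathsf R})=1$.

### 4.3 A sharp threshold for cross-validation

We let $p\to\infty$ and assume the following, for constants $\kappa$, $\alpha<1$ and $\delta\in(0,1]$.

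- **(A1)** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
- **(A2)** For some $d=p^{o(1)}$, all degrees lie in $[1,d]$ and $|\Omega_{ij}|\ge1/d$ on edges.
- **(A3)** $|a_{ij}|\le\alpha$ for all $j$ and $i\in N_j$.
- **(A4)** $n\ge p^\delta\max_j\Psi_j^2$.

Under (A1)–(A3), the $I_{ij}$ are of constant order, and $u_j$, $H_{ij}$ and $J^{\mathsf R}_{ij}$ are of order $\log p$. For nodewise tuning, (A4) says only that $n\ge p^\delta$. For shared tuning, it holds for some $\delta$ whenever $n\ge p^2$.

**Theorem 1.** *Assume (A1)–(A4), tune as in Section 4.1, and let $\mathsf R\in\{{\rm OR},{\rm AND}\}$. Fix $\varepsilon>0$.*

*(i) With probability tending to one, $\widehat G_{\mathsf R}$ contains $G$ and*
$$p^{-\varepsilon}M_{\mathsf R}(\tau)-1\ \le\ \#\{\text{false edges of }\widehat G_{\mathsf R}\}\ \le\ p^{\varepsilon}M_{\mathsf R}(\tau).$$

*(ii) Consequently,*
$$\Pr(\widehat G_{\mathsf R}=G)\to\begin{cases}1&\text{if }\tau<\liminf\tau_{\mathsf R},\\ 0&\text{if }\tau>\limsup\tau_{\mathsf R}.\end{cases}$$

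*(iii) With probability tending to one, the unsigned AND rule adds at most $p^\varepsilon\sum_{\text{non-edges}}e^{-(H_{ij}+H_{ji})/\tau}$ edges to $\widehat G_{\rm AND}$.*

## 5 Application to graphical models

We say that a procedure *succeeds* or *fails* if its recovery probability tends to one or to zero. Every statement of success or failure for the AND rule in this section also holds for the unsigned version.

### 5.1 The OR rule

**Corollary 2.** *Under (A1)–(A4), $\widehat G_{\rm OR}$ has at least $p^{2-1/\tau-o(1)}-1$ false edges with probability tending to one. Hence the oracle fails, and so does $K$-fold CV for every fixed $K\ge3$.*

For the OR rule and $K\ge3$, this establishes the message of [10] for the cross-validated graph itself.

### 5.2 The AND rule

**Corollary 3.** *Fix $d$ and $\delta>0$, and let $n\ge p^\delta$. Every sequence of graphs with degrees in $[1,d]$ carries Gaussian models with the following properties. The eigenvalues lie in $[1/6,6]$ and the edge strengths are bounded below. With a shared penalty and the AND rule, the oracle succeeds, and so does $K$-fold CV for every fixed $K$.*

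By Corollary 2, the oracle fits in these models contain $p^{1-o(1)}$ false neighbors. None of them is reciprocated. The construction uses unequal variances, and the next result shows that the oracle needs them.

**Corollary 4.** *Assume (A1)–(A4), $\Sigma_{jj}=1$, and $\underline v\le\Omega_{jj}\le\overline v$ for all $j$, where $\underline v,\overline v$ are constants. Then*
$$\min\{1,2(1-\alpha)^2\}\,\frac{\underline v}{1+\underline v}-o(1)\ \le\ \tau_{\rm AND}\ \le\ \frac{\overline v}{1+\overline v}+o(1).$$
*Thus, under the AND rule, the oracle fails, and $K$-fold CV fails if $K>1+\overline v$. If $\alpha\le1-1/\sqrt2$, then $K$-fold CV succeeds whenever $K<1+\underline v$.*

Suppose that the variances are one and $\alpha\le1-1/\sqrt2$. If the edge strengths are bounded below, we may take $\underline v>1$, so two-fold CV always succeeds. Five-fold CV succeeds if the $R_j^2$ are uniformly above $3/4$, and fails if they are uniformly below $3/4$.

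For larger $\alpha$, pairs that are close in the graph can set the threshold.

**Corollary 5.** *Let $\Sigma_{ij}=r^{|i-j|}$ for a fixed $r\in(0,1)$, let $n\ge p^\delta$, and tune nodewise. Then*
$$\tau_{\rm OR}\to\min\Big\{\frac12,\frac{1-r}{1+r}\Big\},\qquad \tau_{\rm AND}\to\min\Big\{\frac{1+r^2}2,\ \frac{2(1-r)(1+r^2)}{(1+r)(2+r^2)}\Big\}.$$
*Two-fold CV with the AND rule succeeds for $r<r_0$ and fails for $r>r_0$, where $r_0\approx0.359$ is the real root of $5r^3-3r^2+6r-2$.*

## 6 Proof overview

**The tuned penalty.** Raising the penalty increases the shrinkage of true coefficients, and lowering it admits false variables. These effects balance, up to subpolynomial factors, at one false variable per node. This happens at $\sqrt{u_j/(\tau n)}$.

**Two regressions.** For nonadjacent $i,j$, the two regressions share, to first order, only the inner product of their noise vectors. For distant nodes with variance inflation factor $v$, their scores have correlation $1/v$. In a homogeneous model each score exceeds its threshold with probability about $p^{-1/\tau}$, so both do with probability about $p^{-2v/(\tau(1+v))}$. Summing over $p^2$ pairs suggests Corollary 4.

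**Interference.** A regression may contain many other false variables. Lemma 7 shows, by symmetry, that their combined effect in any fixed direction is small. Gaussian concentration then gives the upper bound. For the lower bound, we tilt the distribution towards the minimizer of (2), check that tuning retains the resulting false edge, and apply the second moment method.

## 7 Conclusion

In sparse irrepresentable models of growing dimension, the outcome of tuning for prediction depends on the training fraction, the covariance and the merging rule. Theorem 1 locates the boundary.

We do not decide the boundary case $\tau=\tau_{\mathsf R}$, which can occur for two-fold CV with the OR rule. The results are asymptotic, and the factors $p^{o(1)}$ may matter at moderate $p$. Leave-one-out CV, non-Gaussian data and the graphical Lasso are not covered.

## Appendix A. Proof of Theorem 1

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $o(p^{-L})$ for every $L$. Constants $c,C>0$ may depend on fixed small parameters, but the constant in an expression such as $O(\varepsilon)$ does not depend on $\varepsilon$. Unmarked norms are Euclidean or operator norms. All estimates are uniform over nodes. The lemmas are proved in Appendix C.

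### A.1 The reduced problem

Fix $j$ and drop it from the notation. When applied to coefficient vectors, $\Sigma$ means $\Sigma_{-j,-j}$. The regression noise $\xi=\sigma^2(\Omega X)_j$ is independent of $X_{-j}$. The vector $V=X_N-\Sigma_{NS}\Sigma_{SS}^{-1}X_S$ has covariance $\Gamma$, and the Markov property gives
$$\Gamma^{-1}=\Omega_{NN},\qquad \Omega_{NN}V=(\Omega X)_N.\tag{3}$$
Also $\|a\|^2\le Cd$ and $\mu:=q^\top\Sigma_{SS}^{-1}q\asymp|S|$.

In a given sample, let $\widehat\Sigma,U,T$ be the averages of $X_{-j}X_{-j}^\top$, $\xi X_{-j}$ and $\xi V$. Given the values of $\xi$, the vectors $U$ and $T$ are centered Gaussian. By standard Gaussian bounds and a union bound, w.o.p. the average of $\xi^2$ is $(1+o(1))\sigma^2$, both $\|U\|_\infty$ and $\|T\|_\infty$ are at most $\log p/\sqrt n$, and
$$\|(\widehat\Sigma-\Sigma)_{BB}\|\le\sqrt{|B|/n}\,\log p\ \ \text{if }|B|\le n/\log^2p,\qquad \|\widehat\Sigma_{BB}\|\le C\log p\ \ \text{if }|B|\le3n.\tag{4}$$
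The Lasso solution $\widehat\theta$ is almost surely unique and has at most $n$ nonzero entries [15]. Its error $\Delta=\widehat\theta-\theta$ is characterized by the KKT conditions
$$\widehat z:=(U-\widehat\Sigma\Delta)/\lambda\in\partial\|\widehat\theta\|_1 .$$

For $t\in\mathbb R^N$ define
$$\beta(t)=\arg\min_b\big\{\tfrac12b^\top\Gamma b-t^\top b+\|b\|_1\big\},\qquad \Pi(t)=t-\Gamma\beta(t).$$
The map $\Pi$ is the projection onto the cube $[-1,1]^N$ in the norm $\|\Gamma^{-1/2}\cdot\|$. The map $\beta$ is $\kappa$-Lipschitz and vanishes on the cube. Put
$$t_\lambda=a+T/\lambda,\qquad \nu(\lambda)=\#\{k:|T_k|>\lambda(1-|a_k|)\},$$
$$\lambda^0=\sqrt{u_j/(\tau n)},\qquad \bar\lambda=p^{\delta/4}/\sqrt n .$$

**Lemma 6 (reduction).** *There are $\varepsilon_0,c>0$ such that the following holds w.o.p., in the full sample and each training sample, for all $\lambda\in[(1-\varepsilon_0)\lambda^0,\bar\lambda]$. The signs of $\widehat\theta_S$ are $q$, and*
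$$\|\Delta-\Delta^0\|\le\lambda p^{-c},\qquad \|\widehat z_N-\Pi(t_\lambda)\|_\infty\le p^{-c},\qquad \|\Delta\|^2\le p^{o(1)}\lambda^2(1+\nu(\lambda)),$$
*where $\Delta^0_N=\lambda\beta(t_\lambda)$ and $\Delta^0_S=\Sigma_{SS}^{-1}(U_S-\lambda q-\Sigma_{SN}\Delta^0_N)$.*

To decide whether $i\in N$ is selected, delete it. Let $\Pi^-$ be the projection associated with $\Gamma^-=\Gamma_{-i,-i}$, let $\vartheta=(\Gamma^-)^{-1}\Gamma_{-i,i}$, and set
$$\zeta(t)=t_i-\vartheta^\top t_{-i}+\vartheta^\top\Pi^-(t_{-i}).$$
Minimize the objective defining $\beta$, without the term $|b_i|$, over $b_{-i}$. The result is convex in $b_i$, and its derivative is $\kappa$-Lipschitz and equals $-\zeta(t)$ at zero. Hence $\Pi(t)_i$ is $\zeta(t)$ clipped to $[-1,1]$, and $|\beta(t)_i|\ge(|\zeta(t)|-1)/\kappa$. On the event of Lemma 6, for a sign $s$ and any fixed $\gamma>0$,
$$s\zeta(t_\lambda)\ge1+\gamma\ \Longrightarrow\ s\widehat\theta_i>0\ \Longrightarrow\ s\zeta(t_\lambda)\ge1-p^{-c}.\tag{5}$$

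**Lemma 7 (stability).** *Fix $L$ and $\eta\in(0,1)$. Let $W\sim\mathcal N(0,\Gamma)$, $\|w\|\le1$, $\|g\|_\infty\le1-\eta$ and $\|g\|\le p^{o(1)}$. Then*
$$F=\sup_{0\le\varsigma\le L/\sqrt{\log p}}\big|w^\top\big(\Pi(g+\varsigma W)-g\big)\big|$$
*satisfies $\mathsf EF=o(1)$, and $\Pr(F>\varepsilon)\le p^{-c}$ for each fixed $\varepsilon>0$. The same holds for $(\Gamma^-,\Pi^-)$.*

Let $h$ be a mean-zero quadratic form in $X$ with $\mathsf Eh^2=O(\log p)$. Under its *tilt* $Q$, the observations are independent with density proportional to $e^{h/\sqrt n}$ relative to $\mathcal N(0,\Sigma)$. We say that $h$ *shifts node $j$ by $y$* if $\mathsf E[h\xi X_{-j}]=y$ and $y_S=0$. In that case $\|y\|=O(\sqrt{\log p})$. The true law $P$ corresponds to $h=0$.

**Lemma 8 (tilts).** *We have*
$$\log\frac{dQ}{dP}=n^{-1/2}\sum_{l=1}^n h(X^{(l)})-\tfrac12\mathsf Eh^2+o(1),$$
*and events that hold w.o.p. under $P$ also do so under $Q$. Suppose that $h$ shifts node $j$ by $y$. In a subsample of size $m\asymp n$, there is a coupling under which, with $Q$-probability at least $1-p^{-c}$,*
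$$\sqrt n\,U=y+(1+o(1))\,\sigma\sqrt{n/m}\;W+e,\qquad W\sim\mathcal N(0,\Sigma),\quad\|e\|\le1.$$
*The factor $1+o(1)$ is a scalar.*

Let $D_j(\lambda)$ be the criterion of node $j$ minus its value at the true coefficients. For a shift $y$, put $t^0_\lambda=a+y/(\sqrt n\lambda)$, $b_\lambda=\lambda\beta(t_\lambda^0)$, and
$$\phi(\lambda)=\begin{cases}b_\lambda^\top\Gamma b_\lambda&\text{for the oracle},\\ b_\lambda^\top\Gamma b_\lambda-2y^\top b_\lambda/\sqrt n&\text{for CV}.\end{cases}$$

**Lemma 9 (the criterion).** *Fix $\gamma,\varepsilon>0$ and a tilt that shifts node $j$ by $y$. With $Q$-probability at least $1-p^{-c}(1+\Psi_j)$,*
$$|D_j(\lambda)-\mu\lambda^2-\phi(\lambda)|\le\varepsilon\mu\lambda^2\qquad\text{for all }\lambda\in\Lambda\cap[(1+\gamma)\lambda^0,\bar\lambda].$$

**Lemma 10 (the tuned penalty).** *Fix $\varepsilon>0$. W.o.p., $(1-\varepsilon)\lambda_j^0\le\widehat\lambda_j\le\bar\lambda$ for all $j$. For shared tuning, also $\widehat\lambda\le(1+\varepsilon)\lambda^0$ with probability tending to one.*

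By Lemmas 6 and 10, w.o.p. every true edge is selected at both ends with the correct sign. It remains to count false edges.

### A.2 The upper bounds

Fix a non-edge $ij$ and a small $\eta>0$, and put $r_l=(1-\eta)\sqrt{u_l/\tau}$. By Lemma 10 we need only consider penalties $\lambda_l\in[r_l/\sqrt n,\bar\lambda]$. Primes refer to the regression for node $i$. Let $\boldsymbol\xi_l\in\mathbb R^n$ be the noise vector of node $l$, and set
$$\widehat x=\boldsymbol\xi_i^\top\boldsymbol\xi_j/\sqrt n,\qquad \widehat y=r_j\big(\Pi^-((t_{\lambda_j})_{-i})-a_{-i}\big).$$
Define $\widehat y'$ likewise. By (3), $V_i-\vartheta^\top V_{-i}=\xi_i$. Therefore $\vartheta^\top\Gamma^-\vartheta=\Gamma_{ii}-\sigma_i^2$ and
$$r_j\,\zeta(t_{\lambda_j})=r_ja_{ij}+\frac{r_j}{\sqrt n\lambda_j}\,\widehat x+\vartheta^\top\widehat y.\tag{6}$$

For deterministic unit vectors $f,f'$, define
$$F_0=\frac{|\widehat x|}{\sigma_i\sigma_j},\qquad F_1=\sup_{\lambda_j}\big|f^\top(\sigma_j^2\Gamma^-)^{-1/2}\widehat y\big|,\qquad F_2=\sup_{\lambda_i}\big|f'^\top(\sigma_i^2\Gamma'^-)^{-1/2}\widehat y'\big|.$$
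We claim that for a deterministic nonnegative unit vector $(w_0,w_1,w_2)$ and $0\le z=O(\sqrt{\log p})$,
$$\Pr(w_0F_0+w_1F_1+w_2F_2\ge z)\le p^{o(1)}e^{-z^2/2}.\tag{7}$$

To prove this, condition on $\boldsymbol\xi_i,\boldsymbol\xi_j$. They are independent of the variables other than $X_i,X_j$, and those variables determine $V_{-i}$ and $V'_{-j}$. So $W_1=(\sigma_j^2\Gamma^-)^{-1/2}\sqrt n\,T_{-i}$ and its counterpart $W_2$ are conditionally jointly Gaussian. Since $\xi_i$ and $\xi_j$ are independent, w.o.p. the conditional covariance is within $o(1)$ of the identity in operator norm.

Projections are nonexpansive, so $F_l$ is $1$-Lipschitz in $W_l$. Its conditional mean is $o(\sqrt{\log p})$ by Lemma 7. Gaussian concentration bounds the conditional mean of $e^{z(w_1F_1+w_2F_2)}$ by $p^{o(1)}e^{z^2(w_1^2+w_2^2)/2}$. Also $\mathsf Ee^{zw_0F_0}\le2(1-z^2w_0^2/n)^{-n/2}$. Markov's inequality gives (7).

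**Case I: equal signs.** In (2) we have $y_i=x+\vartheta^\top y_{-i}$. Twice the objective equals
$$\frac{x^2}{\sigma_i^2\sigma_j^2}+y_{-i}^\top(\sigma_j^2\Gamma^-)^{-1}y_{-i}+y_{-j}'^\top(\sigma_i^2\Gamma'^-)^{-1}y'_{-j},$$
which is a squared Hilbert norm of the triple $(x,y_{-i},y'_{-j})$.

Let $\mathcal C_s$ be the convex set of triples that are feasible for sign $s$, with $\sqrt{u_l}$ replaced by $r_l$. Its point $\omega$ of least norm satisfies $\|\omega\|^2\ge2(1-\eta)^2J_{ij}^{\rm AND}/\tau$, and $\langle\omega,\omega'\rangle\ge\|\omega\|^2$ for all $\omega'\in\mathcal C_s$. Moreover $\|\omega\|=O(\sqrt{\log p})$, since $(2s\max(r_i,r_j),0,0)$ is feasible.

If both coefficients have sign $s$, then (5) and (6) put $(s(|\widehat x|+1),\widehat y,\widehat y')$ in $\mathcal C_s$. Taking its inner product with $\omega/\|\omega\|$ gives an event of the form (7) with $z=\|\omega\|-C$. Its probability is at most $p^{O(\eta)}e^{-J_{ij}^{\rm AND}/\tau}$.

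**Case II: one direction.** If $\widehat\theta_{ij}\ne0$, then (5) and (6) give
$$|\widehat x|+|\vartheta^\top\widehat y|\ge r_j(1-|a_{ij}|)-1.$$
For a suitable $f$, the left side is at most $\sigma_i\sigma_jF_0+\sigma_j(\Gamma_{ii}-\sigma_i^2)^{1/2}F_1$. So a fixed unit combination of $F_0$ and $F_1$ exceeds $(1-\eta)\sqrt{2H_{ij}/\tau}-C$. By (7), this has probability at most $p^{O(\eta)}e^{-H_{ij}/\tau}$.

**Case III: opposite signs.** One coefficient, say $\widehat\theta_{ji}$, has sign opposite to $\widehat x$. In its equation (6) the term in $\widehat x$ can be dropped, so $F_2\ge(1-\eta)\sqrt{2H_{ji}/\tau}-C$. The inequality of Case II holds as well. A fixed unit combination of $F_0,F_1,F_2$ therefore exceeds $(1-\eta)\sqrt{2(H_{ij}+H_{ji})/\tau}-C$. This has probability at most $p^{O(\eta)}e^{-(H_{ij}+H_{ji})/\tau}$.

Sum over non-edges, take $\eta$ small, and apply Markov's inequality. This proves the upper bound in (i), and also (iii).

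### A.3 The lower bound

Put $\eta=\varepsilon/3$ and now let $r_l=\sqrt{u_l/\tau}$. We may assume $M_{\mathsf R}(\tau)\ge p^{3\eta}$, since otherwise the bound is trivial.

**Step 1: a local witness for each non-edge.** For the AND rule, multiply a minimizer $(x,y,y')$ of (2), with sign $s$, by $\tau^{-1/2}$. We modify it twice.

First, set $y$ to zero outside the ball of radius $\ell\ge1$ around $i$ in $G$. This preserves $(\Omega y)_i$ and the constraints. It increases $y^\top\Omega y$ by at most $\kappa$ times the squared norm of $y$ on the spheres of radii $\ell$ and $\ell+1$. Given a constant $\ell_0$, some $\ell\le\ell_0$ makes this at most $2\kappa\|y\|^2/\ell_0$. Treat $y'$ in the same way around $j$.

Second, multiply the triple by $1-\eta'$, and add $sL\eta'\sqrt{\log p}$ to each of $x,y_i,y'_j$. Here $L$ is a large constant independent of $\eta'$. This preserves the equation for $x$ and makes all inequalities strict.

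For large $\ell_0$ and small $\eta'$, the objective is now at most $J_{ij}^{\rm AND}/\tau+\eta\log p$. For a constant $\gamma_0\in(0,1-\alpha)$,
$$s(a_{ij}+y_i/r_j)\ge1+\gamma_0,\qquad |a_{kj}+y_k/r_j|\le1-\gamma_0\quad(k\ne i),\tag{8}$$
and likewise for $y'$. With $Z=\Omega X$, define the witness
$$h=Z_j\,y^\top Z+Z_i\,y'^\top Z-xZ_iZ_j.\tag{9}$$
Wick's formula, with $\mathsf EZZ^\top=\Omega$ and $\mathsf EZX^\top=I$, shows that $\mathsf Eh=0$ and that $\frac12\mathsf Eh^2$ is the objective in (2). It also shows that $h$ shifts node $j$ by $y$ and node $i$ by $y'$.

For the OR rule, take an ordered pair $(i,j)$, a sign $s$ with $sa_i=|a_i|$, and $y=r_j(s-a_i)\Gamma_{\cdot i}/\Gamma_{ii}$. Then $\frac12\Omega_{jj}y^\top\Omega y=H_{ij}/\tau$. If $|a_k+y_k/r_j|>1$ for some $k\ne i$, then
$$1-|a_k|<(1-|a_i|)\,|\Gamma_{ki}|/\Gamma_{ii}.$$
This implies $H_{kj}\le(1-\kappa^{-2})H_{ij}$ and $|\Gamma_{ki}|\ge(1-\alpha)/\kappa$. The latter holds for boundedly many $i$ for each $k$. Such pairs therefore carry at most a fraction $p^{-c}$ of $\sum_ie^{-H_{ij}/\tau}$, and we discard them. For the other pairs, modify $y$ as above and use $h=Z_j\,y^\top Z$.

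**Step 2: under the tilt, the false edge is selected.** The assertions in this step hold with $Q$-probability at least $1-p^{-c}$. Consider node $j$; for the AND rule, node $i$ is treated identically. Let $\lambda^\dagger$ solve $s(t^0_{\lambda^\dagger})_i=1$. By (8),
$$(1+\gamma_0/2)\lambda^0\le\lambda^\dagger\le C\lambda^0 .$$

Choose $\gamma>0$ small. For $\lambda\ge(1-\gamma)\lambda^0$, the vectors $(t_\lambda^0)_{-i}$ form a segment of bounded length and have sup-norm at most $1-\gamma_0/2$. Apply Lemma 8, and apply Lemma 7 on a finite net of this segment. Since $\zeta$ is Lipschitz, $\zeta(t_\lambda)$ is uniformly within any prescribed constant of $(t^0_\lambda)_i$. By (5),
$$s\widehat\theta_i>0\qquad\text{for all }\lambda\in[(1-\gamma)\lambda^0,(1-\gamma)\lambda^\dagger].\tag{10}$$
This interval contains $[(1-\gamma)\lambda^0,(1+\gamma)\lambda^0]$. For shared tuning, call the witness *effective* if (10) holds in its one or two regressions.

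For nodewise tuning, we also require that each tuned penalty lie in its interval (10). Lemmas 8 and 10 give $(1-\gamma)\lambda^0\le\widehat\lambda_j\le\bar\lambda$. Compare any $\lambda\in[(1-\gamma)\lambda^\dagger,\bar\lambda]$ with a candidate $\lambda_1=(1-2\gamma+o(1))\lambda^\dagger$. We have $\lambda_1\ge(1+\gamma_0/4)\lambda^0$ and $\lambda^2-\lambda_1^2\ge\gamma\lambda^2$.

- For CV, $\phi$ is nondecreasing. It is the loss at the minimizer of $b^\top\Gamma b-2y^\top b/\sqrt n+2\lambda(\|b\|_1-a^\top b)$.
- For the oracle, $\phi\ge0$ and $\phi(\lambda_1)=O(\gamma^2)\lambda_1^2$, because $\beta(t^0_{\lambda^\dagger})=0$.

In both cases Lemma 9, with an error much smaller than $\gamma$, gives $D_j(\lambda)>D_j(\lambda_1)$. Thus every witness is effective with $Q$-probability at least $1-p^{-c}$.

**Step 3: counting.** For a witness $h$, put
$$z_h=(\mathsf Eh^2)^{1/2},\qquad Y_h=\frac1{z_h\sqrt n}\sum_lh(X^{(l)}),\qquad \mathc{A}_h=\{Y_h\ge z_h\}.$$
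Coordinates of $Z$ at distinct nonadjacent nodes are uncorrelated. So two witnesses are uncorrelated unless each endpoint of one is within distance $2\ell_0+1$ of an endpoint of the other. Each witness is therefore correlated with only $p^{o(1)}$ others. A greedy coloring gives a pairwise uncorrelated family with
$$\sum_he^{-z_h^2/2}\ge p^{-\eta-o(1)}M_{\mathsf R}(\tau).$$

We use the following case of [17, Theorem 1.1]. Let $Y$ be the normalized sum of $n$ i.i.d. centered vectors in $\mathbb R$ or $\mathbb R^2$, with identity covariance and bounded subexponential norm. Let $W$ be standard Gaussian. For a Borel set $A$ with $t$-neighborhood $A^t$,
$$\Pr(Y\in A)\le\Pr(W\in A^t)+Ce^{-ct\sqrt n},$$
and the same holds with $Y$ and $W$ exchanged.

Standardized Gaussian quadratic forms have bounded subexponential norm. Taking $t=n^{-1/4}$, we get, uniformly over distinct members of our family,
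$$P(\mathcal A_h)\asymp e^{-z_h^2/2}/z_h,\qquad P(\mathcal A_h\cap\mathcal A_{h'})=(1+o(1))P(\mathcal A_h)P(\mathcal A_{h'}).$$
Let $m_0=\sum_hP(\mathcal A_h)$, so that $m_0\ge p^{-2\eta}M_{\mathsf R}(\tau)\to\infty$. By Chebyshev's inequality, $(1+o_P(1))m_0$ of these events occur.

On $\mathcal A_h$, Lemma 8 gives $dP/dQ\le2e^{-z_h^2/2}$. Hence
$$P(\mathcal A_h,\ h\text{ is not effective})\le2p^{-c}e^{-z_h^2/2}=o(P(\mathcal A_h)).$$
So at least $(1-o_P(1))m_0$ witnesses are effective. Each produces a false edge; for shared tuning this uses Lemma 10. An edge is counted at most twice, which proves (i).

Finally, all costs are of order $\log p$. The two hypotheses in (ii) therefore give $M_{\mathsf R}(\tau)\le p^{-c}$ and $M_{\mathsf R}(\tau)\ge p^c$ respectively, and (ii) follows. ∎

## Appendix B. Proofs of the corollaries

For nonadjacent $i,j$, let $\chi=\xi_jV_i$ and $\chi'=\xi_iV'_j$. Their variances are $\sigma_j^2(\Gamma_j)_{ii}$ and $\sigma_i^2(\Gamma_i)_{jj}$, and their covariance is $\sigma_i^2\sigma_j^2$.

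Form (9) from a minimizer of (2). Then $y_i=\mathsf Eh\chi$, $y'_j=\mathsf Eh\chi'$ and $\mathsf Eh^2=2J^{\rm AND}_{ij}$. Put $L_j=u_j/(2\sigma_j^2)$. Cauchy–Schwarz, and the norm of the Gram matrix of $(\chi/\sigma_j,\chi'/\sigma_i)$, give
$$J_{ij}^{\rm AND}\ge\max(H_{ij},H_{ji}),\qquad J^{\rm AND}_{ij}\ge\frac{(1-|a_{ij}|)^2L_j+(1-|a_{ji}|)^2L_i}{\max\{(\Gamma_j)_{ii},(\Gamma_i)_{jj}\}+\sigma_i\sigma_j}.\tag{11}$$
Both bounds also hold for $H_{ij}+H_{ji}$. Our proofs of success use only (11), so they cover the unsigned rule by Theorem 1(iii). Failure carries over because that rule keeps more edges.

For upper bounds on the cost we use, with $e_l$ the coordinate vectors,
$$y=w\sigma_j^2(\Gamma_je_i+\sigma_i^2e_i),\qquad y'=w\sigma_i^2(\Gamma_ie_j+\sigma_j^2e_j),\qquad x=2w\sigma_i^2\sigma_j^2 .\tag{12}$$
This satisfies the equation for $x$ and has objective $\frac12w^2\operatorname{Var}(\chi+\chi')$.

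### B.1 Proof of Corollary 2

The numbers $e^{-H_{ij}}$ sum to $p$, and there are at most $p^2$ of them. By Jensen's inequality,
$$M_{\rm OR}(\tau)\ge\tfrac12\sum_j\sum_{i\in N_j}e^{-H_{ij}/\tau}\ge\tfrac12p^{2-1/\tau}.$$
Apply Theorem 1(i). ∎

### B.2 Proof of Corollary 3

Greedily choose an induced matching with $\lfloor p/(4d^2)\rfloor$ edges. Let $\Omega_0$ be block diagonal, with entry $1$ at unmatched nodes and block
$$\begin{pmatrix}3&-\sqrt8\\-\sqrt8&3\end{pmatrix}$$
on each matched pair. Obtain $\Omega$ by placing $-\eta$ on all other edges of $G$, where $\eta>0$ is small in terms of $d$ and $\delta$.

Under $\Omega_0$, a matched node has variance $3$ and residual variance $1/3$. Call an ordered non-edge $(i,j)$ *exceptional* if $i$ is matched and its partner lies in $S_j$. Then $j$ is unmatched, because the matching is induced. Up to $O(\eta)$, we have $|a_{ij}|=\sqrt8/3$ for exceptional pairs and $a_{ij}=0$ otherwise. So (A1)–(A3) hold with $\kappa=6$ and $\alpha=0.95$. Outside the exceptional pairs, $I_{ij}$ takes the following values, up to $O(\eta)$.

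| | $i$ unmatched | $i$ matched |
|---|---|---|
| $j$ unmatched | $1/2$ | $1/6$ |
| $j$ matched | $3/2$ | $1/2$ |

Each $j$ has at most $d$ exceptional pairs, so these contribute $O(p^{1-c})$ to the equation for $u$. Hence $u=(6+O(\eta))\log p$ and $\max_j\Psi_j\le p^{O(\eta)}$. This gives (A4) with a smaller $\delta$.

Every non-edge has a non-exceptional direction with $I\ge1/2-O(\eta)$. By (11), $J_{ij}^{\rm AND}\ge\frac52\log p$. Thus $M_{\rm AND}(\tau)\le p^{-1/2}$ for all $\tau\le1$. ∎

### B.3 Proof of Corollary 4

Fix a small $\eta>0$. Call $i\in N_j$ *remote from $j$* if $|a_{ij}|\le\eta$, $(\Gamma_j)_{ii}\ge1-\eta$, and $|(\Gamma_j)_{ki}|\le\eta$ whenever $|a_{kj}|>\eta$. We have $\|a_j\|^2\le Cd$, $\sum_i(1-(\Gamma_j)_{ii})\le Cd$ and $\|\Gamma_j\|\le\kappa$. So all but $p^{o(1)}$ nodes are remote from $j$. Since $\eta$ is arbitrary, $\Psi_j=p^{1+o(1)}e^{-L_j}+O(p^{-c})$, and hence
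$$\sum_je^{-L_j}=p^{o(1)}.\tag{13}$$

*Lower bound.* Fix $\tau<\min\{1,2(1-\alpha)^2\}\underline v/(1+\underline v)$. The denominator in (11) is at most $1+1/\underline v$. If $|a_{ij}|,|a_{ji}|\le\eta$, it follows that $J_{ij}^{\rm AND}/\tau\ge(1+c)(L_i+L_j)$. For all other non-edges we get half of this bound.

Each node belongs to only $p^{o(1)}$ pairs of the latter kind, since also
$$\sum_ja_{ij}^2\le Cd\sum_j\|\Sigma_{iS_j}\|^2\le Cd^2 .$$
Therefore
$$M_{\rm AND}(\tau)\le\Big(\sum_je^{-(1+c)L_j}\Big)^2+p^{o(1)}\sum_je^{-(1+c)L_j}.$$
This is polynomially small, by (13) and $L_j\asymp\log p$.

*Upper bound.* Fix $\tau>\overline v/(1+\overline v)$. Partition the nodes into boundedly many classes on which $\sigma_j^2$ and $L_j/\log p$ vary by at most $\eta$. By (13), some class has at least $p^{-2\eta}e^{L}$ nodes, where $L,\sigma^2,u$ denote the values at one member. Almost all pairs in this class are mutually remote.

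For such a pair, use (12) with $w=(1+O(\eta))\sqrt u/(\sigma^2+\sigma^4)$, chosen to meet the first constraint in (1) at both ends. For $k\ne i$,
$$|y_k|/\sqrt{u_j}\le(1+O(\eta))\,|(\Gamma_j)_{ki}|/(1+\sigma^2).$$
Since $|(\Gamma_j)_{ki}|\le1$, remoteness gives the remaining constraints for small $\eta$. Hence $J_{ij}^{\rm AND}\le(2+O(\eta))L/(1+1/\overline v)$, and
$$M_{\rm AND}(\tau)\ge p^{-O(\eta)}\exp\Big\{2L\Big(1-\frac{\overline v}{\tau(1+\overline v)}\Big)\Big\}\ge p^c .$$
Finally, $1-1/K<v/(1+v)$ is equivalent to $K<1+v$. ∎

### B.4 Proof of Corollary 5

Assumptions (A1)–(A4) hold with $\alpha=r$. For $|i-j|=\ell+1$ we have $a_{ij}=r^\ell$ and $(\Gamma_j)_{ii}=1-r^{2\ell}$. Thus $L_j\sim\log p$ and $H_{ij}\sim\frac{1-r^\ell}{1+r^\ell}\log p$.

Interior nodes have $\sigma^2=(1-r^2)/(1+r^2)$. For two such nodes,
$$J_{ij}^{\rm AND}\sim\frac{2(1-r^\ell)^2}{1-r^{2\ell}+\sigma^2}\log p .$$
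The lower bound is (11). For the upper bound, take the least $w$ in (12) that meets the first constraint at both ends. The vector $g=a_j+w\sigma^2\Gamma_je_i/\sqrt{u_j}$, extended by $1$ on $S_j$, has $0\le g_i\le1$. By (3) it satisfies $(\Omega g)_k=0$ for $k\in N_j\setminus\{i\}$. Since $\Omega$ is strictly diagonally dominant, $\|g\|_\infty\le1$, which gives the remaining constraints.

Both costs increase with $\ell$. The sums $M_{\mathsf R}$ are thus governed by the order $p$ pairs with $\ell=1$ and the order $p^2$ distant pairs. For $\tau<1$, pairs containing an end of the chain contribute a polynomially small amount, by the formula for $H_{ij}$ and (11). The stated limits follow, and comparing $\tau_{\rm AND}$ with $1/2$ gives the cubic. ∎

## Appendix C. Omitted proofs

### C.1 Three elementary bounds

*Counting exceedances.* Let $W$ be a centered Gaussian vector whose covariance has bounded norm. For a vector $t$ of thresholds, put $\mathsf n(t)=\#\{k:|W_k|>t_k\}$. The Euclidean norm of the vector with entries $\min\{(|W_k|-t_k)_+,1\}$ is $1$-Lipschitz in $W$. Its square lies between $\mathsf n(t+1)$ and $\mathsf n(t)$. Gaussian concentration, applied at $t$ and $t-1$, gives w.o.p.
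$$\tfrac12\mathsf E\,\mathsf n(t+1)-\log^3p\ \le\ \mathsf n(t)\ \le\ 2\,\mathsf E\,\mathsf n(t-1)+\log^3p.\tag{14}$$

*Large penalties.* Let $\lambda\ge\bar\lambda$. Either $\widehat\theta=0$, or an active coordinate has $|(\widehat\Sigma\Delta)_k|\ge\lambda-\|U\|_\infty\ge\lambda/2$. By (A2) and (4), w.o.p.
$$\|\Delta\|\ge c\min\{1/d,\ \lambda/\log p\}\qquad(\lambda\ge\bar\lambda).\tag{15}$$

*Validation error.* Let $\rho_j(\lambda)$ be the average of $\Delta^\top\Sigma\Delta$ over the training samples. For the oracle, the training sample is the full sample and $D_j=\rho_j$. For CV, each split contributes
$$\Delta^\top\widehat\Sigma^{\rm val}\Delta-2\Delta^\top U^{\rm val},$$
where $\Delta$ is independent of the validation data. By a union bound over the grid, w.o.p. the first term is $(1+o(1))\Delta^\top\Sigma\Delta$, and $|\Delta^\top U^{\rm val}|\le\|\Delta\|\log p/\sqrt n$. Hence
$$\tfrac12\rho_j(\lambda)-\frac{\log^3p}n\le D_j(\lambda)\le2\rho_j(\lambda)+\frac{\log^3p}n\qquad(\lambda\in\Lambda).\tag{16}$$

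Now suppose that $\Lambda=(0,\infty)$ and $n\ge p^2$. W.o.p. every sample covariance is within $o(1)$ of $\Sigma$ in operator norm, and $\|U^{\rm val}\|\le\sqrt{p/n}\log p$. The Lasso paths are then $C\sqrt p$-Lipschitz in $\lambda$. So union bounds over a net of spacing $p^{-3}/\sqrt n$ extend to all of $(0,p/\sqrt n]$ with error $o(1/n)$. This applies both here and in Section C.5. For larger $\lambda$, (15) gives $\|U^{\rm val}\|=o(\|\Delta\|)$. Thus (16) holds in this case too.

### C.2 Proof of Lemma 6

Let $E=\{k:|T_k|>(1-2\varepsilon_0)\lambda^0(1-|a_k|)\}$. The sample has at least $\tau n$ observations, so (14) gives w.o.p.
$$|E|\le k_0:=p^{O(\varepsilon_0)}\max_l\Psi_l .$$
By (A4), we can choose $\varepsilon_0$ so that $k_0/\sqrt n\le p^{-2\delta/5}$.

The distance from $t_\lambda$ to the cube is at most $\sqrt{\nu(\lambda)}\,\|T\|_\infty/\lambda$. Hence $\|\beta(t_\lambda)\|^2\le C\nu(\lambda)\log p$ and
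$$\|\Delta^0\|^2\le p^{o(1)}\lambda^2(1+\nu(\lambda)),\qquad \nu(\lambda)\le k_0 .$$
Off $E$, the entries of $t_\lambda$ have modulus at most $1-\gamma$, where $\gamma=\varepsilon_0(1-\alpha)$. Therefore the set
$$B=S\cup\{k:|\Pi(t_\lambda)_k|>1-\gamma/2\}$$
has at most $d+|E|+C\|\beta(t_\lambda)\|^2\le k_0p^{o(1)}$ elements.

Direct substitution gives $U-\Sigma\Delta^0=\lambda(q,\Pi(t_\lambda))$. So $\Delta^0$, which is supported on $B$, minimizes
$$\tfrac12b^\top\Sigma b-U^\top b+\lambda q^\top b_S+\lambda\|b_N\|_1 .$$
Let $\widetilde\Delta$ minimize the same function, with $\widehat\Sigma$ in place of $\Sigma$, over vectors supported on $B$. Strong convexity and (4) give
$$\|\widetilde\Delta-\Delta^0\|\le C\|(\widehat\Sigma-\Sigma)_{BB}\|\,\|\Delta^0\|\le\lambda p^{o(1)}k_0/\sqrt n\le\lambda p^{-\delta/3}.$$
Applying (4) to $B\cup\{k\}$ gives the same bound for each coordinate of $\widehat\Sigma\widetilde\Delta-\Sigma\Delta^0$. The KKT conditions thus hold strictly outside $B$.

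Finally, $\|\widetilde\Delta\|\le\bar\lambda\sqrt{k_0}\,p^{o(1)}\le p^{-c}$, so $\theta+\widetilde\Delta$ has signs $q$ on $S$. It is therefore the Lasso solution, and all assertions follow. ∎

### C.3 Proof of Lemma 7

The variable $F$ is $C/\sqrt{\log p}$-Lipschitz in $W$, so the tail bound follows from the bound on its mean. Replacing the range of $\varsigma$ by a net $\mathcal T$ of $p$ equally spaced points changes the mean by $o(1)$.

First let $g=0$. For $\mathcal T'\subseteq\mathcal T$, put
$$B(\mathcal T')=\Big\{k:\max_{\varsigma\in\mathcal T'}|\Pi(\varsigma W)_k|>\eta\Big\},\qquad \pi(\mathcal T')=\max_k\Pr\big(k\in B(\mathcal T')\big).$$
The function $f_\varsigma(W)=w^\top\Gamma\beta(\varsigma W)$ is odd, so its mean is zero. Almost everywhere its gradient is $\varsigma\Gamma_{AA}^{-1}(\Gamma w)_A$, where $A$ is the support of $\beta(\varsigma W)$. For $\varsigma\in\mathcal T'$ we have $A\subseteq B(\mathcal T')$.

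Pisier's inequality [13] states that a Lipschitz map $f$ into a normed space satisfies
$$\mathsf E\|f(W)-\mathsf Ef(W)\|\le2\,\mathsf E\|Df(W)W'\|,$$
where $W'$ is an independent copy of $W$. Using the maximum norm over $\mathcal T'$, we obtain
$$\mathsf E\max_{\varsigma\in\mathcal T'}|f_\varsigma|\le C\sqrt{\log p}\;\mathsf E\max_{\varsigma\in\mathcal T'}\|\nabla f_\varsigma\|\le C\,\mathsf E\|(\Gamma w)_{B(\mathcal T')}\|\le C\sqrt{\pi(\mathcal T')}.$$
Consequently, for every $\|w\|\le1$,
$$\mathsf E\max_{\varsigma\in\mathcal T'}|w^\top\Pi(\varsigma W)|\le C/\sqrt{\log p}+C\sqrt{\pi(\mathcal T')}.\tag{17}$$

By Gaussian concentration, there is a constant $c_1>0$ with the following property: if the left side of (17) is at most $\eta/2$ for all coordinate vectors $w$, then $\pi(\mathcal T')\le p^{-c_1}$. This applies to singletons, because $\Pi(\varsigma W)_k$ has mean zero and variance $O(1/\log p)$.

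Suppose that $\pi(\mathcal T')\le p^{-c_1}$, and add one point to $\mathcal T'$. A union bound gives $\pi\le2p^{-c_1}$ for the enlarged set. Then (17) and concentration improve this to $\pi\le p^{-c_1}$. By induction, $\pi(\mathcal T)\le p^{-c_1}$, and (17) proves the case $g=0$.

For general $g$, let $g'$ be $g$ with its coordinates in $B(\mathcal T)$ set to zero. Outside $B(\mathcal T)$, the vector $\beta(\varsigma W)$ vanishes and $|g_k+\Pi(\varsigma W)_k|\le1$. The KKT conditions give
$$\Pi(g'+\varsigma W)=g'+\Pi(\varsigma W)\qquad(\varsigma\in\mathcal T).$$
Since $\Pi$ is Lipschitz and $\mathsf E\|g-g'\|^2\le p^{-c_1}\|g\|^2=o(1)$, the claim follows. We used only the spectral bounds on $\Gamma$, which also hold for $\Gamma^-$. ∎

### C.4 Proof of Lemma 8

Write $h=X^\top AX$ with $A$ symmetric and $\|A\|_F=O(\sqrt{\log p})$. Expanding the Gaussian determinant gives
$$n\log\mathsf Ee^{th/\sqrt n}=\tfrac12t^2\mathsf Eh^2+o(1)\qquad(t=1,2).$$
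This proves the formula for $dQ/dP$ and shows that $\mathsf E(dQ/dP)^2\le p^C$. By Cauchy–Schwarz, overwhelming probability is preserved.

Under $Q$, an observation is Gaussian with covariance
$$(\Omega-2A/\sqrt n)^{-1}=\Sigma+2\Sigma A\Sigma/\sqrt n+O(\log p/n),$$
where the error is in Frobenius norm. Regress $X_{-j}$ on $\xi$ under $Q$. The coefficient vector is $y/(\sigma^2\sqrt n)+O(\log p/n)$. The residual covariance is within $O(\sqrt{\log p/n})$ of $\Sigma_{-j,-j}$ in Frobenius norm.

Thus $U$ is the coefficient vector times $\|\boldsymbol\xi\|^2/m$, plus $\|\boldsymbol\xi\|/m$ times an independent Gaussian vector with the residual covariance. By Pinsker's inequality, that vector can be coupled to equal $W$ except with probability $O(\sqrt{\log p/n})$. Concentration of $\|\boldsymbol\xi\|^2$ completes the proof. ∎

### C.5 Proof of Lemma 9

In a training sample, write $T=y/\sqrt n+T'$. By Lemma 8 and a union bound, with probability at least $1-p^{-c}(1+\Psi_j)$,
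$$|T'_k|\le(1+\gamma/2)\lambda^0(1-|a_k|)\qquad\text{for all }k.$$
For $\lambda\ge(1+\gamma)\lambda^0$ this gives $\|a+T'/\lambda\|_\infty\le1-\gamma'$, where $\gamma'=(1-\alpha)\gamma/(2+2\gamma)$.

As $\lambda$ decreases from $\infty$ to $\lambda^0$, the vector $\Pi(t_\lambda^0)-a$ traces a deterministic curve of bounded length, starting at zero. So the set $B$ of coordinates at which its modulus ever exceeds $\gamma'$ has bounded size.

Outside $B$, the vector $\beta(t_\lambda^0)$ vanishes, and adding $T'_k/\lambda$ preserves the KKT conditions. Hence
$$\|\beta(t_\lambda)-\beta(t^0_\lambda)\|\le\kappa\|T'_B\|/\lambda .$$

Fix a small $\eta>0$. With probability at least $1-p^{-c}$, we have $\|T'_B\|\le\eta\lambda^0$ and $\|U_S\|_\infty\le\eta\lambda^0$. Lemma 6 then gives $\|\Delta-\Delta^1\|=O(\eta)\lambda\sqrt\mu$, where
$$\Delta^1_N=b_\lambda,\qquad \Delta^1_S=-\Sigma_{SS}^{-1}(\lambda q+\Sigma_{SN}b_\lambda).$$
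The vector $\Delta^1$ is deterministic, is supported on $S\cup B$, and has norm $O(\lambda\sqrt\mu)$. It satisfies $\Delta^{1\top}\Sigma\Delta^1=\mu\lambda^2+b_\lambda^\top\Gamma b_\lambda$. This proves the lemma for the oracle.

For CV, the quadratic validation term was handled in Section C.1. Apply Lemma 8 to $U^{\rm val}$, whose Gaussian vector $W$ is independent of the training sample. With probability at least $1-p^{-c}$,
$$\|W_{S\cup B}\|\le\eta\sqrt{\mu\log p},\qquad |W^\top(\Delta-\Delta^1)|\le O(\sqrt{\log p})\,\|\Delta-\Delta^1\|\quad\text{on the grid}.$$
Since $\sqrt{\log p/n}=O(\lambda)$, we obtain
$$\Delta^\top U^{\rm val}=y^\top b_\lambda/\sqrt n+O(\eta)\mu\lambda^2 .$$
Average over the splits and take $\eta$ small. ∎

### C.6 Proof of Lemma 10

We may take $\varepsilon$ small. Let $\mathcal J$ be a set of nodes tuned together, either one node or all of them. Then $\sum_{\mathcal J}\Psi_j=|\mathcal J|$. At a candidate $\lambda=(1+o(1))\lambda^0$, (14) gives $\nu_j(\lambda)\le p^{o(1)}(1+\Psi_j)$. By Lemma 6 and (16), w.o.p.
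$$\sum_{j\in\mathcal J}D_j(\lambda)\le p^{o(1)}|\mathcal J|/n.\tag{18}$$
By (15) and (16), every $\lambda>\bar\lambda$ does worse.

Next consider a node with $\Psi_j\ge1/2$. The indices with $|a_{kj}|>\varepsilon/4$ contribute $o(1)$ to $\Psi_j$. For the other indices, $\Sigma_{kk}\ge\Gamma_{kk}$ implies that, in a training sample of size $m=\tau n$, w.o.p.
$$\Pr\big(\sqrt m\,|U_k|>(1-\varepsilon/2)\sqrt{u_j}+1\ \big|\ \boldsymbol\xi\big)\ge p^ce^{-H_{kj}} .$$
Decrease $c$ if necessary. By (14) and (A4), w.o.p. there is a set of $\lceil p^c\Psi_j\rceil\le n$ indices on which $|U_k|\ge(1-\varepsilon/2)\lambda^0$.

For every $\lambda\le(1-\varepsilon)\lambda^0$, the KKT conditions force $|(\widehat\Sigma\Delta)_k|\ge\varepsilon\lambda^0/2$ on this set. Then (4) gives $\rho_j(\lambda)\ge p^{c/2}\Psi_j/n$. Nodes with $\Psi_j\ge1/2$ carry at least half of $\sum_{\mathcal J}\Psi_j$. By (16) and (18), these penalties are excluded too. This proves the first assertion.

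For shared tuning, apply Lemma 9 under $P$, with $\gamma=\varepsilon/3$ and error $\varepsilon/10$. Here $\phi=0$. Let $\mathcal B$ be the set of nodes where its conclusion fails, and take a candidate $\lambda_1=(1+\varepsilon/2+o(1))\lambda^0$.

Both $|\mathcal B|$ and, in each training sample, $\sum_j\nu_j(\lambda_1)$ have expectation $O(p^{1-c})$. By Lemma 6 and (16), with probability tending to one,
$$\sum_{j\in\mathcal B}D_j(\lambda_1)\le o(p/n),\qquad \inf_{\lambda\in\Lambda}\sum_{j\in\mathcal B}D_j(\lambda)\ge-o(p/n).$$
For candidates $\lambda\in[(1+\varepsilon)\lambda^0,\bar\lambda]$, each remaining node has $D_j(\lambda)-D_j(\lambda_1)\ge c\log p/n$. So $\lambda_1$ beats all such candidates. ∎
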